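# Optimal multi-layer insurance under generalized Pareto ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

A policyholder with a limited budget pays a distortion premium and minimizes the worst-case average value-at-risk over the mixtures of a family of loss models. Birghila and Pflug (2019) state that one excess-of-loss layer is optimal for every finite family of continuous, strictly increasing distribution functions. We show that this is false: with $m$ such models, all contracts with fewer than $m$ layers can miss the optimum by an arbitrarily large factor.

We then count the layers needed above a threshold, when the models have generalized Pareto tails with finite mean and the premium distortion is a power. Suppose that the tail indices lie in a compact set and the scales differ by at most a factor $R$. Then $O(\sqrt R)$ layers suffice for any number of models, except in one explicit parameter configuration, where no bound independent of the number of models exists. For a common tail index and a strictly concave power, we determine the exact worst-case number of layers from the zeros of orthogonal polynomials. The order $\sqrt R$ is attained.

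**JEL code.** G22, D81.

**Keywords:** optimal insurance, model ambiguity, layer contracts, generalized Pareto distribution, Jacobi polynomials.

## 1 Introduction

Since Borch (1960) and Arrow (1963), a main aim of insurance theory has been to explain when simple contracts are optimal. For distortion risk measures and a known loss distribution, Assa (2015) and Zhuang et al. (2016) reduce the problem to a comparison, at each loss level, between the value of cover and its price. The resulting contracts may have several layers, for instance when the parties hold different beliefs (see Boonen and Ghossoub (2021)).

For rare events the loss distribution is poorly known, which has led to minimax formulations. Finite sets of models were studied by Asimit et al. (2017) and Asimit et al. (2019). Balls around a baseline model were treated by Boonen and Jiang (2024, 2025) and Jiang et al. (2026), who characterize the optimal indemnity and the worst-case distribution.

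The work closest to ours is Birghila and Pflug (2019). For the convex hull of finitely many models, their proposition 3.1 describes an optimal contract through an unknown worst-case mixture and an unspecified rate of coinsurance. Their proposition 3.2 asserts that, under the average value-at-risk (AV@R), a single excess-of-loss (XL) layer is optimal. We are not aware of an earlier correction of this assertion, or of a sharp bound on the number of layers in this problem.

Our aim is to find the correct replacement for the one-layer statement. For finitely many arbitrary models, we prove that coinsurance is never needed, but that two models can already force infinitely many layers. A layer count therefore needs assumptions on the models. We use generalized Pareto tails, as suggested by extreme value theory, and the premium distortion $t^r$.

Let $\gamma_0$ be $r$ times the baseline tail index. The number of layers above the threshold is bounded independently of the number of models, unless both $\gamma_0$ and $\gamma_0+1$ are admissible tail indices and scales above the baseline scale are admissible. In that case it is unbounded. For a common tail index and $r<1$ we obtain the exact bound. It shows, in particular, for which ranges of scales one layer above the threshold is always enough.

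Three of our tools are borrowed. The removal of coinsurance adapts the extreme point argument of Lindenstrauss (1966). Counting zeros of mixtures by complex analysis follows an idea used by Dytso et al. (2020) and Polyanskiy and Wu (2020). The exact count builds on the Chebyshev–Markov theory of moments (see Karlin and Studden (1966)).

Section 2 fixes the notation. Section 3 treats general models and gives the counterexamples. Section 4 contains the main results, propositions 4.1 and 4.2, and section 5 illustrates them. Three lemmas on zeros are proved in the appendix.

## 2 Preliminaries and notations

**Distortion risk measures.** Losses are non-negative. We write $X^F$ for a loss with distribution function $F$, and $S_F=1-F$. A *distortion function* is a continuous, concave, non-decreasing map of $[0,1]$ onto itself. The risk measure with distortion $g_1$ is
$$\rho^{g_1}(X^F)=\int_0^\infty g_1(S_F(x))\,dx .$$
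The AV@R at level $\alpha\in(0,1)$ corresponds to $g_\alpha(t)=\min\{t/(1-\alpha),1\}$.

**Contracts and premium.** A contract pays $I(x)=\int_0^x h(z)\,dz$, where
$$h\in\mathcal H=\{h\in L^\infty(0,\infty):0\le h\le1\}.$$
We identify the contract with $h$. The set $\mathcal H$ is compact in the weak\* topology, which is used throughout. Given a baseline model $\hat F$, a distortion $g$ and a loading $\theta\ge0$, the premium is
$$\pi(h)=(1+\theta)\int_0^\infty p(x)h(x)\,dx,\qquad p=g(S_{\hat F}).$$

**Definition 2.1.** A contract has *at most $n$ layers above $u$* if, almost everywhere on $(u,\infty)$, it equals the indicator of a union of at most $n$ intervals. The intervals may be unbounded. For $u=0$ we omit "above $u$".

Thus an XL contract has at most one layer.

**Extreme value theory.** A model has a generalized Pareto tail above $u\ge0$ if
$$S_F(u+x)=\zeta\,(1+x/b)^{-\gamma},\qquad x\ge0. \tag{1}$$
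We call $\zeta\in(0,1]$ the exceedance probability, $\gamma$ the tail index and $b>0$ the scale. The usual parameters are $\xi=1/\gamma$ and $\sigma=b/\gamma$. The mean is finite when $\gamma>1$. For $u=0$, a loss occurs with probability $\zeta$ and then has a generalized Pareto size.

## 3 Problem formulation

Let $\mathcal M$ be a family of models containing $\hat F$, with $\rho^{g_1}(X^F)<\infty$ for each $F\in\mathcal M$. Let $\mathcal C=\operatorname{conv}\mathcal M$ be the set of finite mixtures. Under $F$, the risk of the retained loss plus the premium is
$$J(h,F)=\int_0^\infty g_1(S_F)(1-h)\,dx+\pi(h)$$
(Zhuang et al. (2016), lemma 2.1). For a budget $B>0$, we study the problem of Birghila and Pflug (2019):
$$V=\inf_{h\in\mathcal H_B}\ \sup_{F\in\mathcal C}J(h,F),\qquad \mathcal H_B=\{h\in\mathcal H:\pi(h)\le B\}. \tag{P}$$

Part (a) below is essentially their proposition 3.1, in the form that we need later. Part (b) removes the coinsurance which that result leaves open.

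**Proposition 3.1.** Let $\mathcal M=\{F_1,\dots,F_m\}$. Then (P) has an optimal contract, and the following hold.

(a) There are $F^*\in\mathcal C$, with survival function $S^*$, and $k\ge1+\theta$ such that every optimal $h$ equals $1$ a.e. on $\{g_1(S^*)>kp\}$ and $0$ a.e. on $\{g_1(S^*)<kp\}$.

(b) Some optimal $h$ takes only the values $0$ and $1$.

These statements remain true for any bounded measurable price function $p\ge0$.

*Proof.* (a) The premium is the supremum of the continuous maps $h\mapsto(1+\theta)\int_0^nph$. It is therefore lower semicontinuous, and $\mathcal H_B$ is compact. On $\mathcal C$ we have $g_1(S_F)\le\sum_i g_1(S_{F_i})\in L^1$. Hence $J$ is affine and lower semicontinuous in $h\in\mathcal H_B$, and concave and continuous in the mixture weights. By the minimax theorem (see the appendix), optimal contracts exist, and there is $F^*$ such that each of them minimizes $J(\cdot,F^*)$ on $\mathcal H_B$, with value $V$.

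Since $\pi(0)<B$, there is a Lagrange multiplier $\eta\ge0$ such that all these contracts minimize
$$J(h,F^*)+\eta\pi(h)=\int g_1(S^*)+\int\big(kp-g_1(S^*)\big)h,\qquad k=(1+\theta)(1+\eta), \tag{2}$$
among contracts of finite premium. The indicator of $\{g_1(S^*)>kp\}$ has finite premium and minimizes the integrand pointwise. This gives (a).

(b) Raising $h$ to $1$ on $\{p=0\}$ preserves optimality. The optimal contracts equal to $1$ on this set form a non-empty compact convex set. Let $h$ be one of its extreme points, and suppose that $h$ is not an indicator.

By (a), $g_1(S^*)=kp>0$ a.e. on $\{0<h<1\}$. So there are $\delta>0$ and a bounded set $E$ of positive measure on which $\delta\le h\le1-\delta$ and $S^*\ge\delta$. Extend $g_1$ by $1$ on $[1,\infty)$. Let $\Sigma$ be the set of measurable functions $\sigma$ on $E$ such that $\sigma(x)$ is a supergradient of $g_1$ at $S^*(x)$. These functions take values in $[0,1/\delta]$, and $\Sigma$ is convex and weak\* compact.

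Define $\Psi(\sigma,F)$ as $J(h,F)$, with $g_1(S_F)$ replaced on $E$ by its upper bound
$$g_1(S^*)+\sigma\,(S_F-S^*).$$
The function $\psi(F)=\min_{\sigma\in\Sigma}\Psi(\sigma,F)$ is concave, and $\psi(F^*)=V$. The minimum over supergradients is the directional derivative. Thus, along $F_t=(1-t)F^*+tF$, bounded convergence on $E$ gives $\psi(F_t)=J(h,F_t)+o(t)$. It follows that
$$t\,(\psi(F)-V)\le\psi(F_t)-V\le o(t),$$
so $\psi\le V$ on $\mathcal C$. By the minimax theorem, a single $\sigma\in\Sigma$ satisfies $\Psi(\sigma,F)\le V$ for all $F\in\mathcal C$.

Choose $\varphi\ne0$, supported on $E$, with $|\varphi|\le\delta$ and orthogonal to the $m+2$ functions $p$, $g_1(S^*)$, $\sigma S_{F_1},\dots,\sigma S_{F_m}$. Then $h\pm\varphi\in\mathcal H_B$ and
$$J(h\pm\varphi,F)\le\Psi(\sigma,F)\le V\qquad(F\in\mathcal C).$$
This contradicts the extremality of $h$. ∎

The following converse will certify our examples.

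**Lemma 3.1.** Let $F^*\in\mathcal C$, $k\ge1+\theta$ and $A=\{g_1(S^*)>kp\}$. Suppose that $\{g_1(S^*)=kp\}$ is a null set, that $B=\pi(\mathbb 1_A)$, and that $F^*$ maximizes $J(\mathbb 1_A,\cdot)$ on $\mathcal C$. Then $\mathbb 1_A$ is the only optimal contract.

*Proof.* Put $\eta=k/(1+\theta)-1$. The unique minimizer of (2) is $\mathbb 1_A$. Hence any other $h\in\mathcal H_B$ satisfies
$$J(h,F^*)\ge J(h,F^*)+\eta(\pi(h)-B)>J(\mathbb 1_A,F^*)=\max_{F\in\mathcal C}J(\mathbb 1_A,F).\qquad∎$$

From now on $g_1=g_\alpha$, so that
$$\{g_\alpha(S^*)>kp\}=\{kp<1\}\cap\{S^*>(1-\alpha)kp\}. \tag{3}$$

**Proposition 3.2.** Let $m\ge2$, $\varepsilon\in(0,1/2)$, $\theta\ge0$ and $g(t)=\sqrt t$. There are $\alpha$, $B$ and $m$ models with the following properties. Their distribution functions are continuous, are strictly increasing on $[0,\infty)$, and have generalized Pareto tails. The optimal value satisfies $V<\varepsilon$, whereas every contract in $\mathcal H_B$ with fewer than $m$ layers has worst-case value above $1-\varepsilon$.

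*Proof.* Put $\kappa=(1+\theta)\sqrt{1-\alpha}$ and $B=2m\kappa\log T$. Choose $T>1$, then $u\in(0,1/T)$, and then $\alpha$, so that
$$u+\frac2{T+1}+B<\varepsilon .$$
Take $\Lambda>2T^{2m+2}$ and $b_i=\Lambda^{i-1}$. Let
$$S_{F_i}(x)=(1-\alpha)\frac{b_i}{(x+b_i)^2}\qquad(x\ge u),$$
and interpolate linearly on $[0,u]$ from $S_{F_i}(0)=1$. With $\hat F=F_1$, we have $(1+\theta)p(x)=\kappa/(1+x)$ for $x\ge u$.

The function $b_i/(x+b_i)^2$ has integral $1$ over $(0,\infty)$ and integral $1-2/(T+1)$ over $A_i=[b_i/T,b_iT]$. Covering $A_i$ costs at most $2\kappa\log T$, so covering $\bigcup_iA_i$ is affordable. Above $u$, all the survival functions lie in the range where $g_\alpha$ is linear. Therefore $V\le u+2/(T+1)+B<\varepsilon$.

Covering the gap between $A_i$ and $A_{i+1}$ costs at least $\kappa\log(\Lambda/(2T^2))>B$. So an affordable layer meets at most one $A_i$. An affordable contract with fewer than $m$ layers misses some $A_i$, and then $J(h,F_i)\ge1-2/(T+1)>1-\varepsilon$. ∎

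**Remark 3.1.** The case $m=2$ contradicts proposition 3.2 of Birghila and Pflug (2019). Their proof takes $g_\alpha(S^*)/p$ to be decreasing beyond the $\alpha$-quantile of $F^*$. Concavity of $g$ makes this ratio non-increasing there when $F^*=\hat F$, but not for a general mixture. Their conclusion does hold if $p$ and all the ratios $S_{F_i}/p$ are strictly decreasing. Then (3) is an interval, and equality occurs at no more than two points.

**Remark 3.2.** Without assumptions on the models, no layer bound is possible. Take $g(t)=t$, $\theta=0$, $0<\varepsilon<1$, and the two models
$$S_{\hat F}(x)=e^{-x},\qquad S_{F_2}(x)=e^{-x}\big(1+\varepsilon(1-\cos x)\big).$$
Since $S_{F_2}\ge S_{\hat F}$, the model $F_2$ is a worst case for every contract. For $k=(1+\varepsilon)/(1-\alpha)$, the set (3) is $A=\{x>\log k:\cos x<0\}$. With $B=\pi(\mathbb 1_A)$, lemma 3.1 shows that the only optimal contract has infinitely many layers. The two models are at distance $O(\varepsilon)$ in any $L^1$ distance with a polynomially bounded weight. This includes the contorted Wasserstein distance of Birghila and Pflug (2019).

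## 4 Alternative models

Fix $r\in(0,1]$, a compact set $\Gamma\subset(1,\infty)$, numbers $0<b_-\le b_+$, and baseline parameters $\hat\gamma\in\Gamma$ and $\hat b\in[b_-,b_+]$. Put
$$\gamma_0=r\hat\gamma,\qquad R=b_+/b_- .$$

**Assumption 4.1.** The risk measure is $\mathrm{AV@R}_\alpha$ and $g(t)=t^r$. All models in $\mathcal M$ satisfy (1) with a common threshold $u$, a tail index in $\Gamma$ and a scale in $[b_-,b_+]$. The baseline has tail index $\hat\gamma$ and scale $\hat b$.

The exceedance probabilities may differ between models, and nothing is assumed below $u$.

**Definition 4.1.** Let $N(m)$ be the least $n$ such that every problem (P) satisfying assumption 4.1, with at most $m$ models, has an optimal contract with at most $n$ layers above $u$. Here $u,\alpha,\theta,B$ and the models all vary. Define $N(\infty)$ in the same way for families of arbitrary size. If no such $n$ exists, the value is $\infty$.

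The first main result decides when $N(\infty)$ is finite.

**Proposition 4.1.**

(a) If $\gamma_0$ and $\gamma_0+1$ are not both in $\Gamma$, then $N(\infty)\le K\sqrt R$, where $K$ depends only on $\gamma_0$ and $\Gamma$.

(b) If $b_+=\hat b$, then $N(\infty)\le2$.

(c) If $\gamma_0,\gamma_0+1\in\Gamma$ and $b_+>\hat b$, then $N(m)\ge m-2$ for all $m\ge3$.

Pure Pareto tails $cx^{-\gamma}$ above a common threshold $u>0$, as in assumption 4.1 of Birghila and Pflug (2019), all have scale $u$. They are covered by (b).

We first reduce the problem to one about functions of the form
$$G(x)=(x+b_0)^{\gamma_0}\sum_{i=1}^m c_i\,(x+b_i)^{-\gamma_i}, \tag{4}$$
where $c_i\ge0$, $(\gamma_i,b_i)\in\Gamma\times[b_-,b_+]$ and $(\gamma_1,b_1)=(\hat\gamma,\hat b)$. Let $n(G)$ be the number of components of $\{x>0:G(x)>1\}$.

**Lemma 4.1.**

(a) If $n(G)\le n$ for all $G$ of the form (4) with $b_0\in(\hat b,2\hat b]$, then $N(m)\le n$. When $\gamma_0<\min\Gamma$, it is enough to have the bound for $b_0=\hat b$ instead.

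(b) $N(\infty)=\sup_mN(m)$.

(c) Let $b_0=\hat b$. Suppose that $G-1$ has a finite, positive number of zeros in $(0,\infty)$, all simple. Then $N(m)\ge n(G)$.

*Proof.* The set $\mathcal K_n$ of contracts with at most $n$ layers above $u$ is compact. Indeed, their restrictions to $(u,\infty)$ depend continuously on $2n$ ordered endpoints in $[u,\infty]$, and their restrictions to $(0,u)$ are unconstrained.

(a) For $b_0\ge\hat b$, let $p_{b_0}=p$ below $u$, and
$$p_{b_0}(u+x)=p(u)\,\hat b^{\gamma_0}(x+b_0)^{-\gamma_0}\qquad(x\ge0).$$
Then $p_{\hat b}=p$, and $p_{b_0}\uparrow p$ as $b_0\downarrow\hat b$. Apply proposition 3.1 with the price $p_{b_0}$. The function
$$G(x)=\frac{S^*(u+x)}{(1-\alpha)k\,p_{b_0}(u+x)}$$
is positive, analytic and of the form (4). If it is not constant, then equality in proposition 3.1(a) occurs only on a null set above $u$. By (3), every optimal contract then covers, above $u$, exactly the intersection of $u+\{G>1\}$ with a half-line. It therefore has at most $n(G)$ layers there.

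If $\gamma_0<\min\Gamma$, then $G(x)\to0$ as $x\to\infty$. So $G$ is not constant, and the choice $b_0=\hat b$ proves the second assertion.

In general, take $b_0\in(\hat b,2\hat b]$ different from all the $b_i$. Let $b_*$ be the least of $b_0$ and the $b_i$ with $c_i>0$. As $x\downarrow-b_*$, $G$ tends to $0$ or $\infty$, so again it is not constant. Lowering the price cannot increase the optimal value. Hence, at the price $p_{b_0}$, the affordable contracts in $\mathcal K_n$ with worst-case value at most $V$ form a non-empty compact set. These sets decrease as $b_0\downarrow\hat b$. By monotone convergence, any contract in their intersection is optimal at the price $p$.

(b) Suppose that $n=\sup_mN(m)$ is finite. For each finite $\mathcal M'\subset\mathcal M$ containing $\hat F$, the set
$$\{h\in\mathcal K_n\cap\mathcal H_B:\ J(h,F)\le V\text{ for all }F\in\operatorname{conv}\mathcal M'\}$$
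is non-empty and compact. These sets have the finite intersection property, and a common element is optimal for $\mathcal M$. The reverse inequality is immediate.

(c) Take $u=0$ and $A=\{x>0:G(x)>1\}$. Put
$$e_i=\int_{(0,\infty)\setminus A}(x+b_i)^{-\gamma_i}dx\in(0,\infty),\qquad z=\min_ie_ib_i^{\gamma_i},\qquad E=\sum_ic_ie_i .$$
Define
$$S_{F_i}(x)=(1-\alpha)\frac z{e_i}(x+b_i)^{-\gamma_i},\qquad \hat F=F_1,\qquad F^*=\sum_i\frac{c_ie_i}{E}F_i .$$
All these survival functions are at most $1-\alpha$. Consequently $J(\mathbb 1_A,F)=z+\pi(\mathbb 1_A)$ for every $F\in\mathcal C$. Moreover,
$$g_\alpha(S^*)=kpG,\qquad k=\frac zE\Big(\frac{(1-\alpha)z}{e_1}\Big)^{-r}.$$
For $\alpha$ close to $1$ we have $k\ge1+\theta$. The budget $B=\pi(\mathbb 1_A)$ is positive, and it is finite because $kp<g_\alpha(S^*)$ on $A$. By lemma 3.1, $\mathbb 1_A$ is the only optimal contract. Its $n(G)$ layers are separated by gaps of positive length, because the zeros are simple. ∎

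*Proof of proposition 4.1.* (a) Fix $G$ as in (4), with $b_0\in(\hat b,2\hat b]$. We apply a differential operator that makes every term of $G$ non-negative for large $x$, and then count zeros by Jensen's formula. All constants below depend only on $\gamma_0$ and $\Gamma$.

*Step 1: the operator.* For a term with parameters $(\gamma,b)$, write
$$t(x)=\frac{(x+b_0)^{\gamma_0}}{(x+b)^{\gamma}},\qquad a=\gamma-\gamma_0,\qquad \tau(x)=\frac{b-b_0}{x+b},\qquad D=(x+b_0)\frac d{dx}.$$
Differentiation gives
$$D(\tau^jt)=\big((\gamma+j)\tau-(a+j)\big)\tau^jt\qquad(j\ge0).$$
Let $\mathcal D=D^2$ if $\gamma_0\notin\Gamma$, and $\mathcal D=D^2(D+1)^2$ otherwise. Then $\mathcal Dt=W(a,\tau)\,t$ for a polynomial $W$ of degree at most $4$ in $\tau$.

In the first case, $|a|$ is bounded away from $0$ on $\Gamma$, and
$$W=(\gamma\tau-a)^2-\gamma\tau(1-\tau). \tag{5}$$
In the second case $\gamma_0+1\notin\Gamma$, so $|1-a|$ is bounded away from $0$, and
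$$W=a^2\big[(1-a)^2-4\gamma a\tau\big]+\tau^2\big[2\gamma(\gamma+1)(3a^2+3a+1)+O(\tau)\big].$$
Note that $3a^2+3a+1\ge1/4$. In both cases there are therefore $c,C>0$ and $\tau_0\in(0,1]$ such that, for all $\gamma\in\Gamma$,
$$\begin{aligned}W(a,\tau)&\ge c\,(a^2+\tau^2)&&(-\tau_0\le\tau\le\tau_0),\\ |W(a,\tau)|&\le C\,(a^2+|\tau|^2)(1+|\tau|)^2&&(\tau\in\mathbb C).\end{aligned} \tag{6}$$

Put $Z=2b_+/\tau_0$ and $x_*=Z-b_-$. For $x\ge x_*$, every term has $|\tau(x)|\le\tau_0$. If $\mathcal DG(x_*)=0$, then all terms with $c_i>0$ have $a=\tau=0$. In that case $G$ is constant and $n(G)\le1$. Otherwise $\mathcal DG>0$ on $[x_*,\infty)$, which we now assume.

*Step 2: a bound on the unit disc.* For $|\omega|<1$, put $x(\omega)=Z(1+\omega)^2-b_-$, so that $x(0)=x_*$. Write $1+\omega=\varrho e^{i\vartheta}$ and $\chi=2/\varrho$. Then $\chi>1$ and $\cos\vartheta>1/\chi$. For any $b\ge b_-$,
$$\operatorname{Re}\big(e^{-i\vartheta}(x(\omega)+b)\big)=(Z\varrho^2+b-b_-)\cos\vartheta\ge\chi^{-3}(x_*+b).$$
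Hence $x(\omega)+b$ avoids $(-\infty,0]$, its principal powers are analytic in $\omega$, and
$$\chi^{-3}(x_*+b)\le|x(\omega)+b|\le4(x_*+b).$$
It follows that $|t(x(\omega))|\le4^{\gamma_0}\chi^{3\gamma}t(x_*)$ and $|\tau(x(\omega))|\le\chi^3|\tau(x_*)|$. With $\kappa=3\max\Gamma+12$, the inequalities (6) give
$$|\mathcal Dt(x(\omega))|\le4^{\gamma_0+1}(C/c)\,\chi^{\kappa}\,\mathcal Dt(x_*).$$
We sum this bound with the non-negative weights $c_i$. The analytic function
$$\Phi(\omega)=(1+\omega)^\kappa\,\mathcal DG(x(\omega))$$
then satisfies $|\Phi|\le C'\Phi(0)$ on the disc, with $C'=2^\kappa4^{\gamma_0+1}C/c$. This constant does not depend on $m$.

*Step 3: counting.* By Jensen's formula, the zeros $\omega_j$ of $\Phi$ satisfy $\sum_j\log(1/|\omega_j|)\le\log C'$. A zero $x\in(0,x_*)$ of $\mathcal DG$ gives the zero $\omega=\sqrt{(x+b_-)/Z}-1$ of $\Phi$, for which
$$\log(1/|\omega|)\ge1-|\omega|\ge\sqrt{b_-/Z}.$$
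So $\mathcal DG$ has at most $\sqrt{2R/\tau_0}\,\log C'$ positive zeros.

In the variable $\ell=\log(x+b_0)$ we have $D=d/d\ell$ and $D+1=e^{-\ell}De^{\ell}$. Since $\mathcal D(G-1)=\mathcal DG$, Rolle's theorem shows that $G-1$ has at most four more positive zeros than $\mathcal DG$. Thus
$$n(G)\le5+\sqrt{2R/\tau_0}\,\log C'.$$
Parts (a) and (b) of lemma 4.1 complete the proof of (a).

(b) Here $b_i\le\hat b<b_0$, so $\tau\le0$ for every term. By (5), $D^2G\ge0$. Thus $G$ is convex in $\ell$, and $n(G)\le2$. Lemma 4.1 applies again.

(c) Choose the monetary unit so that $\hat b=1$. Then
$$(x+1)^{-\gamma_0}-(x+b_+)^{-\gamma_0}=\int(1+xy)^{-\gamma_0-1}\,d\nu(y),$$
where $d\nu=\gamma_0y^{\gamma_0-1}dy$ on $[1/b_+,1]$. Apply lemma A.3 with exponent $\gamma_0+1$, $y_+=1$ and $n=m-3$. It gives a positive measure $\mu$ with $n+1$ atoms in $(1/b_+,1]$. Put
$$G(x)=(x+1)^{\gamma_0}\Big[(x+b_+)^{-\gamma_0}+\int(1+xy)^{-\gamma_0-1}d\mu(y)\Big].$$
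After adding the baseline term with coefficient $0$, this is of the form (4) with $m$ terms. By lemma A.3, $G-1$ has exactly $2n+1$ positive zeros, all simple. Hence $n(G)=n+1=m-2$, and lemma 4.1(c) applies. ∎

We turn to the exact count. Suppose that $\Gamma=\{\gamma\}$ and $r<1$, and put $y_-=\hat b/b_+$ and $y_+=\hat b/b_-$. Let $P_n$ be the orthogonal polynomial of degree $n$ for the weight
$$(y_+-y)\,y^{\gamma_0-1}(1-y)^{\gamma-\gamma_0-1},\qquad0<y<1. \tag{7}$$
Its smallest zero $y_n$ decreases strictly to $0$ as $n\to\infty$. Define
$$L=1+\#\{n\ge1:\ y_n>y_-\}.$$

**Proposition 4.2.**

(a) If $\gamma_0<\min\Gamma$ and $\max\Gamma-\min\Gamma\le1$, then $N(m)\le m$.

(b) If $\Gamma=\{\gamma\}$ and $r<1$, then
$$N(\infty)=L,\qquad \min\{m-1,L\}\le N(m)\le\min\{m,L\}.$$
If also $b_-=\hat b$, then $N(m)=\min\{m,L\}$ for every $m$.

*Proof.* In both parts $\gamma_0<\min\Gamma$. By lemma 4.1 we may take $b_0=\hat b$, and we normalize $\hat b=1$. Put
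$$f(x)=(x+1)^{-\gamma_0}(G(x)-1).$$
This function is negative for large $x$. We use the beta integral
$$(x+b)^{-\gamma'}=\frac1{\mathrm{Beta}(\gamma',\bar\gamma-\gamma')}\int_b^\infty\frac{(s-b)^{\bar\gamma-\gamma'-1}}{(x+s)^{\bar\gamma}}\,ds\qquad(0<\gamma'<\bar\gamma). \tag{8}$$

(a) Take $\bar\gamma=\min\Gamma+1$. By (8), $f(x)=\int(x+s)^{-\bar\gamma}d\sigma(s)$ for a signed measure $\sigma$. A term with $\gamma_i=\bar\gamma$ contributes a non-negative atom at $b_i$. Any other model term contributes a non-increasing density on $(b_i,\infty)$. The term $-(x+1)^{-\gamma_0}$ contributes a negative multiple of $(s-1)_+^{\min\Gamma-\gamma_0}$.

Let $\beta_1<\dots<\beta_l$ be the distinct values of the $b_i$, which include $1$, and put $\beta_{l+1}=\infty$. On each interval $(\beta_j,\beta_{j+1})$, the density of $\sigma$ is non-increasing. It is therefore non-negative before some $s_j\in[\beta_j,\beta_{j+1}]$ and non-positive after it. The point $s_l$ is finite, because the density tends to $-\infty$. For
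$$\Pi(s)=-\prod_{j=1}^l(s-s_j)\prod_{j=2}^l(s-\beta_j),$$
the measure $\Pi\sigma$ is non-negative and non-zero. By lemma A.1, $f$ has at most $2l-1\le2m-1$ positive zeros, counted with multiplicity.

Each component of $\{x>0:f>0\}$ is bounded. Its endpoints other than $0$ are zeros, and an endpoint shared by two components is a multiple zero. Hence $2n(G)-1\le2m-1$.

(b) Let $\nu$ be the beta distribution with parameters $(\gamma_0,\gamma-\gamma_0)$. Substituting $s=1/y$ in (8), with $\bar\gamma=\gamma$, gives
$$f(x)=\int(1+xy)^{-\gamma}\,d(\mu-\nu)(y),\qquad \mu=\sum_ic_ib_i^{-\gamma}\delta_{1/b_i}. \tag{9}$$
The measure $\mu$ is carried by $[y_-,y_+]$.

*Upper bound.* Suppose that $n(G)\ge n+1$ with $n\ge1$. Multiply $G$ by a constant slightly below $1$. There are then $n+1$ positive points where $f>0$, separated and followed by points where $f<0$. So $f$ has distinct positive zeros $x_1<\dots<x_{2n+1}$. Consider
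$$q(y)=\frac{(y_+-y)P_n(y)^2}{y-y_n}.$$
This polynomial has degree $2n$, and all its zeros are positive. It is negative on $[0,y_n)$ and non-negative on $[y_n,y_+]$. By orthogonality, $\int q\,d\nu=0$.

Lemma A.2 provides a positive, strictly decreasing function $w$ such that $qw$ is a linear combination of the functions $(1+x_jy)^{-\gamma}$. Since $f(x_j)=0$ for every $j$, (9) yields
$$\int qw\,d\mu=\int qw\,d\nu=\int q(y)\big(w(y)-w(y_n)\big)\,d\nu(y)<0 .$$
So $\mu$ has mass below $y_n$. This forces $y_-<y_n$, that is, $n+1\le L$. Lemma 4.1 gives $N(\infty)\le L$, and part (a) gives $N(m)\le m$.

*Lower bound.* Let $0\le n\le L-1$. All zeros of $P_n$ lie in $(y_-,1)$. By lemma A.3, there is a positive measure $\mu$ with $n+1$ atoms in $[y_-,y_+]$, one of them at $y_+$, for which (9) has exactly $2n+1$ positive zeros, all simple. The corresponding $G$ has $n(G)=n+1$.

Including the baseline term, $G$ has at most $n+2$ terms. If $b_-=\hat b$, the atom at $y_+=1$ is the baseline term, and $n+1$ terms suffice. Lemma 4.1(c) now gives all the lower bounds. ∎

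**Corollary 4.1.** Let $\Gamma=\{\gamma\}$, $\xi=1/\gamma$, $r<1$ and $b_-=\hat b$.

(a) For $2\le m\le\infty$, we have $N(m)=1$ if and only if $R\le(1+\xi)/r$.

(b) Let $j$ be the first positive zero of the Bessel function $J_{r\gamma-1}$. Then
$$N(\infty)\sim\frac j2\sqrt R\qquad(R\to\infty).$$

*Proof.* Here $y_+=1$ and $y_-=1/R$. The number $y_1$ is the mean of the normalized weight (7), namely $\gamma_0/(\gamma+1)=r/(1+\xi)$. This proves (a).

The polynomial $P_n(y)$ is a multiple of the Jacobi polynomial $P_n^{(\gamma_0-1,\gamma-\gamma_0)}(1-2y)$. Writing $1-2y_n=\cos\vartheta_n$, we have $n\vartheta_n\to j$ (Szegő (1975), theorem 8.1.2). Hence $y_n\sim j^2/(4n^2)$, which proves (b). ∎

**Remark 4.1.** Enlarging $\Gamma$ cannot decrease $N$. So, for $r<1$ and $b_-=\hat b$, the order $\sqrt R$ in proposition 4.1(a) is sharp for every $\Gamma$ to which it applies. Under the same conditions, the bound $m$ in proposition 4.2(a) is attained once $R$ is large enough.

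## 5 Numerical example

Let $\Gamma=\{2\}$, $r=1/2$ and $b_-=\hat b=1$. The weight (7) is then $1-y$. By proposition 4.2, a problem with at most $m$ models can require $n\ge2$ or more layers above the threshold exactly when $m\ge n$ and $R>1/y_{n-1}$.

**Table 1.** Critical scale ratios.

| Layers $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $1/y_{n-1}$ | $3$ | $4+\sqrt6$ | $\approx11.29$ | $\approx17.51$ | $\approx25.12$ |

For an explicit instance, take $u=0$, $\alpha=0.99$, $\theta=0.2$, $B=0.24\log2$ and
$$S_{\hat F}(x)=\frac{0.01}{(x+1)^2},\qquad S_{F_2}(x)=\frac{0.06}{(x+11)^2}.$$
The second model describes rarer but larger losses. With $F^*=\frac17\hat F+\frac67F_2$ and $k=10/7$, we find
$$\frac{g_\alpha(S^*(x))}{kp(x)}-1=\frac1{x+1}+\frac{36(x+1)}{(x+11)^2}-1=-\frac{(x-1)(x-4)(x-9)}{(x+1)(x+11)^2}.$$
This is positive on $A=(0,1)\cup(4,9)$. Covering $A$ costs exactly $B$ and leaves a retained AV@R of $0.4$ under every mixture. By lemma 3.1, the only optimal contract is
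$$I^*(x)=\min\{x,1\}+\min\{(x-4)_+,5\},$$
and $V=0.4+0.24\log2\approx0.566$.

## 6 Conclusion

Under model ambiguity, a single XL layer need not minimize the worst-case AV@R, and insisting on it can raise the worst-case value by an arbitrarily large factor. With generalized Pareto tails and a power premium, the number of layers above the threshold is nevertheless controlled by the range of scales, except in the configuration of proposition 4.1(c). For a common tail index and $r<1$, its largest value is known exactly.

The counts are worst cases over all confidence levels, budgets and exceedance probabilities. The instances attaining them use $\alpha$ close to $1$ and models with an atom at zero. We have not determined the exact count for several tail indices, and the layer bounds do not extend to arbitrary non-parametric families.

## Appendix

**Results used from the literature.**

*Minimax theorem* (Sion (1958)). A real function on a product of compact convex sets has a saddle point if it is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second.

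*Gauss–Radau quadrature* (Gautschi (2004)). Let $\nu$ be a finite measure with a positive density on an interval contained in $[0,y_+]$, and no mass elsewhere. The orthogonal polynomial of degree $n$ for $(y_+-y)\,d\nu$ has simple zeros $t_1<\dots<t_n$ inside that interval. There are positive weights at $t_1,\dots,t_n,y_+$ which reproduce the moments of $\nu$ up to order $2n$.

*Zeros* (Szegő (1975), theorems 3.3.2 and 6.1.1). The zeros of consecutive polynomials interlace, and the smallest zero tends to the left endpoint of the interval.

**Lemmas on zeros.** Zeros are counted with multiplicity. The first lemma is a form of the classical variation diminishing property (see Karlin (1968)).

**Lemma A.1.** Let $\gamma>0$, and let $\sigma$ be a locally finite signed measure on $[\beta,\infty)$ such that
$$f(x)=\int(x+s)^{-\gamma}d\sigma(s)$$
converges absolutely for $x>-\beta$. Let $\Pi$ be a real polynomial of degree $d$ with all its zeros in $[\beta,\infty)$. If $\Pi\sigma$ is non-negative and non-zero, then $f$ has at most $d$ zeros in $(-\beta,\infty)$.

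*Proof.* For $d=0$, $f$ has a strict sign. If $d\ge1$ and $\Pi(s_0)=0$, then
$$\frac d{dx}\big[(x+s_0)^\gamma f(x)\big]=\gamma(x+s_0)^{\gamma-1}\int(x+s)^{-\gamma-1}(s-s_0)\,d\sigma(s).$$
By induction, applied with $\Pi/(s-s_0)$, the last integral has at most $d-1$ zeros. Rolle's theorem completes the proof. ∎

**Lemma A.2.** Let $\gamma>0$, $M\ge2$ and $0<x_1<\dots<x_M$. Let $q$ be a real polynomial of degree $M-1$ whose zeros are all real and positive. There is a positive, continuous, strictly decreasing function $w$ on $[0,\infty)$ such that $qw$ is a linear combination of the functions $K_i(y)=(1+x_iy)^{-\gamma}$.

*Proof.* Put $U_0=\mathbb R$ and $U_j=(-1/x_j,\infty)$. We first show that a non-trivial combination of
$$1,\,y,\,\dots,\,y^{d-1},\ K_1,\dots,K_j$$
has at most $d+j-1$ zeros in $U_j$. This is clear if no $K_i$ occurs. Otherwise the $d$-th derivative is a non-trivial combination of the functions $(y+1/x_i)^{-\gamma-d}$, $i\le j$. Apply lemma A.1, with $\Pi$ vanishing at all but one of the atoms that occur. The derivative has at most $j-1$ zeros, and Rolle's theorem gives the bound.

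Let $Q_0=q$. For $1\le j\le M$, choose a non-trivial combination $Q_j$ of the first $M-j$ monomials and $K_1,\dots,K_j$ that vanishes at the zeros of $q$, with their multiplicities. This imposes $M-1$ linear conditions on $M$ coefficients.

By the bound just proved, these are all the zeros of $Q_j$ in $U_j$, with exactly these multiplicities. The coefficient of $K_j$ in $Q_j$ is non-zero, since otherwise $Q_j$ could have only $M-2$ zeros. After a choice of signs, $w_j=Q_j/Q_{j-1}$ is therefore positive and analytic on $U_j$, and $w_j(y)\to\infty$ as $y\downarrow-1/x_j$.

For any constant $c$, the function $Q_j-cQ_{j-1}=(w_j-c)Q_{j-1}$ is a non-trivial combination of $M-j+1$ monomials and $K_1,\dots,K_j$. It has at most $M$ zeros in $U_j$, and $Q_{j-1}$ accounts for $M-1$ of them. Thus $w_j$ is injective. Its limit at the left endpoint shows that it is strictly decreasing. Take $w=w_1\cdots w_M$, so that $qw=Q_M$. ∎

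**Lemma A.3.** Let $\gamma>0$ and $n\ge0$, and let $\nu$, $y_+$ and $t_1,\dots,t_n$ be as in the Gauss–Radau rule above. There is a positive measure $\mu$ with $n+1$ atoms, one at $y_+$ and the others arbitrarily close to $t_1,\dots,t_n$, such that
$$f(x)=\int(1+xy)^{-\gamma}\,d(\mu-\nu)(y)$$
has exactly $2n+1$ zeros in $(0,\infty)$, all simple.

*Proof.* Regard the $n+1$ weights and the $n$ free nodes of $\mu$ as unknowns. The divided differences
$$f[\delta,2\delta,\dots,(i+1)\delta],\qquad i=0,\dots,2n,$$
are smooth functions of these unknowns and of $\delta$ near $0$. At $\delta=0$ they equal $\binom{-\gamma}{i}\int y^i\,d(\mu-\nu)$, so they vanish for the Gauss–Radau rule.

Their Jacobian with respect to the unknowns is, at that point, a confluent Vandermonde matrix with rows and columns multiplied by non-zero numbers. It is therefore invertible. By the implicit function theorem, for small $\delta>0$ there are nearby nodes $t_i'$ and positive weights such that $f$ vanishes at $\delta,2\delta,\dots,(2n+1)\delta$.

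The substitution $s=1/y$ puts $f$ in the form of lemma A.1, with $\beta=1/y_+$. The measure $\sigma$ consists of positive atoms at $1/y_+$ and the $1/t_i'$, together with a non-zero, non-positive density. The polynomial
$$\Pi(s)=-(s-1/y_+)\prod_{i=1}^n(s-1/t_i')^2$$
satisfies the hypothesis of that lemma. So $f$ has at most $2n+1$ positive zeros, counted with multiplicity. ∎
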